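\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\F}{{\rm GF}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\Cat}{{\rm Cat}}
\newcommand{\M}{{\bf M}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\cc}{{\bf c}}
\newcommand{\xx}{{\bf x}}

\begin{document}

\title{On a question of Babadi and Tarokh:\\ Gold sequences without random sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrices whose rows are Gold sequences drawn independently at random are known to have the spectral distributions of truly random matrices. We show that the random drawing can be replaced by one formula. Let $n=2^m$. The matrix $\big((-1)^{\Tr(x^3y+xy^3)}\big)_{x,y\in\F(n)}$, whose rows are extended Gold codewords when $m$ is odd, obeys the semicircle law. With the rows in binary order, a block of consecutive rows of size proportional to $n$ obeys the Marchenko-Pastur law, and the product of two disjoint such blocks has the singular value law of a product of independent random matrices. The Kolmogorov distance is $O(\log\log n/\log n)$ in each case. The proof identifies the limiting moments with defects of nodal hypersurfaces.
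\end{abstract}

\section{Introduction}

The limit laws of random matrix theory are derived for independent entries, while the matrices of a communication system are built from shift-register sequences. Babadi, Ghassemzadeh and Tarokh \cite{ba0} found numerically that matrices of Gold sequences \cite{gold} follow the Marchenko-Pastur law all the same. Babadi and Tarokh then proved limit laws for one matrix of random codewords \cite{ba1}, and for a product of two \cite{ba2}, when the dual distance is large. They asked for an explanation covering Gold codes, whose dual distance is 5. This was given by Xia and Xiong \cite{xx} for one matrix and by Xia, Wang and Xiong \cite{xwx} for the product, with rate $\log\log n/\log n$. Chan, Tarokh and Xiong \cite{ctx} later obtained the rate $n^{-1/4+o(1)}$ for one matrix.

In all these theorems the rows are drawn independently, and the proofs rest on that independence. A square Gold matrix of order $n$ consumes about $2n\log_2n$ random bits, and nothing is learned about any given list of sequences. The dual distance cannot decide the matter, since an extended Gold code also contains $n$ mutually orthogonal sequences. So it remains to ask whether Gold sequences look random when they are listed by a fixed rule. In this paper we give such a rule, and prove the limit laws of \cite{xx} and \cite{xwx} for it.

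We need some notation. Let $n=2^m$, let $\Tr$ be the trace from $\F(n)$ to $\F(2)$, and put
\[\M=\left((-1)^{\Tr(x^3y+xy^3)}\right)_{y,x\in\F(n)}.\]
Row $y$ is the word $\Tr(ax^3+bx)$ with $(a,b)=(y,y^3)$. Apart from the coordinate $x=0$, these words form the dual of the double-error-correcting BCH code, which for odd $m$ is a Gold code. Fix any basis of $\F(n)$ over $\F(2)$, and order the rows by reading the coordinates of $y$ as a binary integer.

Write $\mu_{\bf X}$ for the empirical spectral measure of a Hermitian matrix ${\bf X}$, and $\Delta(\mu,\nu)$ for the Kolmogorov distance. Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$. For $0<\alpha\le1$ let $\nu_\alpha$ be the Marchenko-Pastur law, with density $\sqrt{(t_+-t)(t-t_-)}/(2\pi\alpha t)$ between $t_\pm=(1\pm\sqrt\alpha)^2$. Put $\pi_\alpha=(1-\alpha)\delta_0+\alpha\nu_\alpha$. For $\alpha\le\beta\le1$ define $\nu_{\alpha,\beta}$ by the free multiplicative convolution
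\[\pi_\alpha\boxtimes\pi_\beta=(1-\alpha)\delta_0+\alpha\,\nu_{\alpha,\beta}.\]
This is the limit law of $n^{-2}\A\B^*\B\A^*$ for independent random sign matrices of sizes $\alpha n\times n$ and $\beta n\times n$. Up to scaling it is the law studied in \cite{ba2,xwx}.

Our main result is the following.

\begin{thm}\label{main}
Let $\delta>0$ and $n=2^m\ge8$. There is a constant $C$, depending only on $\delta$, with the following properties.

(i) $\Delta(\mu_{\M/\sqrt n},\mu_{\rm sc})\le C/\log n$.

(ii) If $\A$ consists of any $\alpha n$ consecutive rows of $\M$, where $\delta\le\alpha\le1$, then
\[\Delta\left(\mu_{\A\A^*/n},\ \nu_\alpha\right)\le\frac{C\log\log n}{\log n}.\]

(iii) If $\A$ and $\B$ are disjoint blocks of $\alpha n$ and $\beta n$ consecutive rows of $\M$, where $\delta\le\alpha\le\beta$, then
\[\Delta\left(\mu_{\A\B^*\B\A^*/n^2},\ \nu_{\alpha,\beta}\right)\le\frac{C\log\log n}{\log n}.\]
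\end{thm}

Deleting the column $x=0$ is a perturbation of rank one, so (ii) and (iii) also hold for the sequences of length $2^m-1$. All three parts follow from Lemma \ref{free}, which says that $\M/\sqrt n$ behaves like a semicircular element free from the diagonal matrices of additive characters, with error $O(n^{-1/2})$ in each mixed moment. Our rates are only logarithmic, and we do not determine the limits of the extreme eigenvalues.

Explicit matrices with a semicircular spectrum are known. Examples are Cayley graphs whose eigenvalues are Kloosterman or similar sums \cite{ter,ffkw}, and the circulant matrices of Soloveychik, Xiang and Tarokh \cite{sxt}. These are diagonalized by group characters, so each eigenvalue is itself a character sum. We know of no such diagonalization of $\M$, and use none. Freeness of a deterministic matrix from coordinate projections was studied for Paley graphs by Kunisky \cite{kun}, through cyclic character sums of another kind. To our knowledge, no explicit list of Gold sequences was previously proved to satisfy any part of Theorem \ref{main}.

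The $2k$-th moment of $\M$ is an exponential sum in $2k$ variables whose critical locus is a surface. The estimate of Hooley and Katz \cite{hoo} gives the order of such a sum, but we need its leading constant. In Section \ref{sec-moment} we find that constant for a general class of polynomials. The role of the dual distance is taken by the girth of a graph attached to the polynomial. In Section \ref{sec-main} we show that the graph of $x^3y+xy^3$ in characteristic 2 has no cycles, and deduce Theorem \ref{main}.

\section{Estimate of the $l$-th moment}\label{sec-moment}

Let $q$ be a power of a prime $p$, let $\psi$ be the standard additive character of $\F(q)$, and let $\K$ be an algebraic closure of $\F(q)$. We call $f\in\F(q)[x,y]$ \emph{admissible} if it is symmetric and homogeneous of degree $e=d+1\ge3$, its coefficient of $xy^d$ is nonzero, and $\partial^2f/\partial x\partial y$ is not the zero polynomial. Put $\xi=\partial f/\partial x$.

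Let $\Omega$ be an algebraic closure of the rational function field $\K(a,b)$. The vertices of the graph $\Gamma_f$ are the pairs $(x,u)\in\Omega^2$ that are algebraically independent over $\K$. We join $(x,u)$ and $(y,v)$ when
\[u=\xi(x,y),\qquad v=\xi(y,x).\]
The polynomial $\xi(x,y)-u$ is separable of degree $d$ in $y$, with constant leading coefficient. So $\Gamma_f$ is a simple $d$-regular graph, and the neighbors of a vertex have distinct first coordinates. Let $g(f)\le\infty$ be its girth.

For $\xx=(x_0,\dots,x_{l-1})$ and $\cc\in\F(q)^l$, with indices modulo $l$, put
\[F(\xx)=\sum_{i=0}^{l-1}(-1)^if(x_i,x_{i+1}),\qquad S_l(\cc)=\sum_{\xx\in\F(q)^l}\psi\big(F(\xx)+\cc\cdot\xx\big).\]

Suppose $l=2k$. A \emph{Dyck path} is a sequence $h=(h_0,\dots,h_{2k})$ of nonnegative integers with $h_0=h_{2k}=0$ and $|h_{i+1}-h_i|=1$. There are $\Cat_k=\frac1{k+1}\binom{2k}{k}$ of them. Two times $i\le j$ belong to the same \emph{block} if $h_i=h_j=\min_{i\le t\le j}h_t$. The $k+1$ blocks are the vertices of the rooted plane tree whose contour is $h$. Let $L_h$ be the linear space of those $\xx$ that are constant on blocks. The contour passes each edge twice, at times of opposite parity, so $F$ vanishes on $L_h$.

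We call $h$ \emph{balanced} if the $c_i$ sum to zero over every block, that is, if $\cc\cdot\xx$ vanishes on $L_h$. Let $N(\cc)$ be the number of balanced paths. For odd $l$ put $N(\cc)=0$.

\begin{thm}\label{moment}
Let $f$ be admissible of degree $e$, and let $3\le l<g(f)$, $l\ne4$. Assume one of the following:

(a) $l$ is even and $\cc={\bf0}$;

(b) $l$ is even and $e\ge4$ is a power of $p$;

(c) $l$ is odd, $p=2$ and $e$ is a power of $2$.

\noindent Then, with $C$ depending only on $e$,
\begin{equation}\label{est}
\left|S_l(\cc)-N(\cc)\,q^{l/2+1}\right|\le C^lq^{(l+1)/2}.
\end{equation}
\end{thm}

The proof occupies the rest of this section.

\subsection{Problem setting up}

Let $X\subset\PP^{l-1}$ be the hypersurface $G=0$, where $G=F+(\cc\cdot\xx)^e$. In all three cases $\psi(G)=\psi(F+\cc\cdot\xx)$ on $\F(q)^l$, and $G$ has the same partial derivatives as $F$. Summing along the lines through the origin gives
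\begin{equation}\label{count}
S_l(\cc)=q\left(\#X(\F(q))-\#\PP^{l-2}(\F(q))\right)+\sum_{\chi^e=1,\ \chi\ne1}\tau(\bar\chi)\sum_{P\notin X}\chi(G(P)).
\end{equation}
Here $\chi$ is a multiplicative character, $\tau(\bar\chi)$ is a Gauss sum, of modulus $\sqrt q$, and $P$ runs over rational points of $\PP^{l-1}$. The sum over $\chi$ is empty in cases (b) and (c).

Let $Z\subset\Aff^l$ be the critical scheme of $F$. Its equations are
\begin{equation}\label{crit}
\xi(x_i,x_{i+1})=\xi(x_i,x_{i-1}),\qquad i \bmod l.
\end{equation}
The equations with $1\le i\le l-2$ define a finite cover of the $(x_0,x_1)$-plane, \'etale over the generic point, and $Z$ is a closed subscheme of this cover. Hence $\dim Z\le2$, and the fiber $W$ of $Z$ over $(x_0,x_1)=(a,b)$ is reduced. By (\ref{crit}), $W$ is the set of closed walks of length $l$ in $\Gamma_f$ that start along the edge determined by $(a,b)$. We identify a walk with the vector of its first coordinates.

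Cohomology is \'etale cohomology over an algebraically closed field, with coefficients in $\overline{\mathbb Q}_\ell$, $\ell\ne p$. We use three standard facts.
\begin{itemize}
\item Frobenius eigenvalues on $H^j_c$ have modulus at most $q^{j/2}$ \cite{del}.
\item The compactly supported Betti numbers of an affine or projective hypersurface of degree $e$ in $l$ variables have sum at most $C^l$ \cite{katz}.
\item If $\dim{\rm Sing}\,X\le s$, then $H^j(X)\cong H^j(\PP^{l-2})$ as Frobenius modules for $j\ge l+s$ \cite[Proposition 3.3]{gl}.
\end{itemize}

In case (c) the set $W$ is empty, because a closed walk of odd length contains a cycle. So $\dim Z\le1$, we may take $s=0$, and (\ref{est}) follows from the trace formula.

From now on $l=2k$ with $k\ge3$, and we take $s=1$. It remains to prove that
\begin{equation}\label{goal}
\dim H^{2k}(X)=1+N(\cc),\quad\mbox{and Frobenius acts on $H^{2k}(X)$ as $q^k$,}
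\end{equation}
and, in case (a), that each sum over $P$ in (\ref{count}) has modulus at most $C^lq^k$.

\subsection{Study of the closed walks}

Since $2k<g(f)$, every $\gamma\in W$ lifts to a closed walk in the universal covering tree, which we root at the starting vertex. The distances to the root form a Dyck path $h(\gamma)$. Let $W_h$ be the set of walks with $h(\gamma)=h$. These are the height-preserving homomorphisms from the plane tree of $h$ to the covering tree, with the image of the first edge prescribed. In particular $W_h$ is not empty, and $W_h\subset L_h$.

\begin{lemma}\label{walks}
(i) If $\gamma\in W$ lies in $L_h$, then $h(\gamma)\le h$ pointwise.

(ii) If $d\ge3$ and $\cc\cdot\xx$ vanishes on $W_h$, then $h$ is balanced.
\end{lemma}

\noindent{\bf Proof.} (i) At a peak $i$ of $h$ we have $x_{i-1}=x_{i+1}$. So $\gamma$ is at the same vertex at times $i-1$ and $i+1$. Deleting these two steps and repeating, we see that $\gamma$ comes from a root-preserving homomorphism defined on the plane tree of $h$. Such a map does not increase heights.

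(ii) Suppose that some block $B$, other than those of the times $0$ and $1$, has $c_B:=\sum_{i\in B}c_i\ne0$. Choose $B$ of maximal height. Take a walk in $W_h$. Since $d\ge3$, we can move the image of $B$ to another child of the same vertex, changing nothing outside $B$ and its descendants. The descendants have zero sums, so $\cc\cdot\xx$ changes by a nonzero multiple of $c_B$. This is a contradiction. Thus on $W_h$ we have $\cc\cdot\xx=c'a+c''b$, where $c',c''$ are the two remaining block sums. These vanish too, as $a,b$ are algebraically independent. \quad$\square$

The next lemma is the source of the Catalan numbers.

\begin{lemma}\label{interp}
Let $\mathcal R$ be the space of functions $w:W\to\Omega$ such that $\sum_\gamma w(\gamma)Q(\gamma)=0$ for all $Q\in\Omega[x_2,\dots,x_{2k-1}]$ of degree less than $(k-1)(d-1)$. Then $\dim\mathcal R\le\Cat_k$.
\end{lemma}

\noindent{\bf Proof.} Order the Dyck paths lexicographically. Fix $h$, and consider those $w\in\mathcal R$ that vanish on $W_{h'}$ for all later $h'$. It suffices to show that their restrictions to $W_h$ span a space of dimension at most one.

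Let $I$ be the set of the $k-1$ times $i\ge1$ with $h_{i+1}>h_i$. If $i\in I$ and $h_i>0$, let $i^-$ be the last time before $i$ at height $h_i-1$, and put $d_i=d-1$. If $i\in I$ and $h_i=0$, put $d_i=d$. Define
\[Q_0=\prod_{i\in I,\ h_i>0}(x_{i+1}-x_{i^-}).\]
Suppose $h(\gamma)$ is earlier than $h$, and let $i\to i+1$ be the first step at which they differ. There $h$ goes up and $\gamma$ returns to the parent vertex, so $x_{i+1}=x_{i^-}$ and $Q_0(\gamma)=0$. On $W_h$ the polynomial $Q_0$ has no zero. Hence the function $wQ_0$ is supported on $W_h$, and it annihilates all polynomials of degree less than
\[(k-1)(d-1)-\deg Q_0=\sum_{i\in I}(d_i-1).\]

A walk in $W_h$ is determined by the variables $x_{i+1}$, $i\in I$. The variable $x_{i+1}$ is a root of
\[\frac{\xi(x_i,y)-\xi(x_i,x_{i^-})}{y-x_{i^-}}\quad\mbox{if }h_i>0,\qquad\quad \xi(a,y)-\xi(a,b)\quad\mbox{if }h_i=0.\]
This polynomial in $y$ has degree $d_i$ and constant leading coefficient. On $W_h$ its other coefficients are polynomials in the earlier variables. So the functions on $W_h$ are spanned by the monomials $\prod_{i\in I}x_{i+1}^{j_i}$ with $0\le j_i<d_i$. All but one of these have degree less than $\sum(d_i-1)$. Therefore $wQ_0$ is determined by its pairing with the remaining monomial. \quad$\square$

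\subsection{Study of nodal hypersurfaces}

Let $r\ge2$, and let $Y\subset\PP^{2r}$ be a hypersurface over an algebraically closed field. A singular point is a \emph{node} if a local equation has nondegenerate Hessian there. The number of local variables is even, so nodes behave in characteristic 2 as in other characteristics. We call $Y$ \emph{nodal} if all its singular points are nodes. The following lemma collects what we need from \cite[Expos\'e XV]{sga}.

\begin{lemma}\label{nodal}
Let $Y$ be nodal. For each node $P$, the group $H^{2r}_P(Y)$ with supports in $P$ has dimension one. Let $\epsilon_P\in H^{2r}(Y)$ be the image of a generator, and let $D(Y)$ be the span of the $\epsilon_P$.

(i) If $\Lambda\subset Y$ is an $r$-plane, the restriction of $\epsilon_P$ to $\Lambda$ is nonzero if and only if $P\in\Lambda$.

(ii) Let $Y$ be the special fiber of a hypersurface over a complete discrete valuation ring, with geometric generic fiber $Y'$. Say that a node persists if it is the specialization of a singular point of $Y'$. Then $Y'$ is nodal, with one node for each persisting node. The specialization map $H^{2r}(Y)\to H^{2r}(Y')$ is onto, and its kernel is spanned by the $\epsilon_P$ of the nodes that do not persist.

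(iii) $H^{2r}(Y)$ is the direct sum of $D(Y)$ and the line spanned by the $r$-th power of the hyperplane class.
\end{lemma}

\noindent{\bf Proof.} \'Etale locally at $P$, the hypersurface is the cone $V=\{\sum_{i=1}^ru_iv_i=0\}$. If $P\in\Lambda$, we may take $\Lambda=\{u=0\}$. Indeed, write the equation as $\sum u_iv_i$, where the $u_i$ are linear equations of $\Lambda$; by nondegeneracy $(u,v)$ are \'etale coordinates at $P$.

For a cone, cohomology with supports in the vertex equals cohomology with compact supports \cite[XV, \S2.1]{sga}. Now $V\setminus\{u=0\}$ is a vector bundle of rank $r-1$ over $\Aff^r\setminus\{0\}$. Its groups $H^j_c$ vanish unless $j=2r-1$ or $j=4r-2$. So $H^{2r}_c(V)\cong H^{2r}_c(\{u=0\})$. This proves the first assertion and (i).

In (ii), the family is \'etale locally $\sum u_iv_i=t$ for some $t$ in the maximal ideal \cite[XV, \S1.3]{sga}. The node persists exactly when $t=0$, and then there are no vanishing cycles. If $t\ne0$, the vanishing cycles form a group $\Phi_P$ in degree $2r-1$ \cite[XV, \S\S2.2, 3.1]{sga}. Hence there is an exact sequence
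\[\bigoplus_{P\ \rm not\ persisting}\Phi_P\longrightarrow H^{2r}(Y)\longrightarrow H^{2r}(Y')\longrightarrow0.\]
With supports in $P$, the corresponding sequence is $\Phi_P\to H^{2r}_P(Y)\to H^{2r}_c(\{\sum u_iv_i=1\})$. The last group is zero for $r\ge2$. So the image of $\Phi_P$ is spanned by $\epsilon_P$.

Finally, (iii) is (ii) applied to a family with smooth generic fiber. \quad$\square$

The number $\dim D(Y)$ is called the \emph{defect} of $Y$. In characteristic zero it is given by a formula of Dimca \cite{dim}, which extends work of Clemens \cite{cle}; see also \cite[Proposition 3.7]{klo}.

\begin{lemma}[Dimca]\label{dimca}
Let $Y\subset\PP^{2r}$ be nodal of degree $e$, in characteristic zero. Then $\dim D(Y)$ is the number of nodes minus the number of independent conditions that they impose on forms of degree $re-2r-1$.
\end{lemma}

\subsection{Proof of Theorem \ref{moment}}

Put $r=k-1$, so that $re-2r-1=(k-1)(d-1)-1$.

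\emph{Step 1: a nodal section.} Let $\Sigma\subset\PP^{2k-1}$ be the reduced union of the one-dimensional components of $\PP(Z)$. The map $(x_0:x_1):\Sigma\to\PP^1$ is finite. So each component contains a point of $W$, and each point of $W$ is a generic point of its component. In particular $\Sigma\subset\bigcup_h\PP(L_h)$, and $F$ vanishes on $\Sigma$. As $W$ is reduced, $Z$ is smooth above a general point of $\Sigma$. There the kernel of the Hessian of $F$ is the tangent plane of $Z$.

Let $H\cong\PP^{2r}$ be a general hyperplane over $\K$, and put
\[Y_0=\{F=0\}\cap H,\qquad Y=X\cap H,\qquad \Lambda_h=\PP(L_h)\cap H.\]
By Bertini's theorem and the description of the Hessian, $Y_0$ is nodal with node set $\Sigma\cap H$. Likewise $Y$ is nodal, and its nodes are the points of $\Sigma\cap H$ with $\cc\cdot\xx=0$.

The hyperplane $bx_0=ax_1$ meets $\Sigma$ transversally in $W$. Ranks are lower semicontinuous on the open set of hyperplanes transversal to $\Sigma$. So by Lemma \ref{interp}, the $|W|$ nodes of $Y_0$ impose at least $|W|-\Cat_k$ conditions on forms of degree $re-2r-1$.

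For $\gamma\in W$ choose a node $P_\gamma$ of $Y_0$ on the component of $\Sigma$ through $\gamma$. Since $H$ is general, $P_\gamma$ lies on $\Lambda_h$ exactly when $\gamma\in L_h$, and it satisfies $\cc\cdot\xx=0$ exactly when $\gamma$ does. Let $\rho_h$ be the functional on $D(Y_0)$ given by restriction to $\Lambda_h$. Lemmas \ref{walks}(i) and \ref{nodal}(i) give the following triangularity property.

\smallskip
\noindent$(*)$ \emph{If $h$ is pointwise maximal among the paths that occur in a linear combination of the $\rho_{h'}$, then this combination is nonzero on $\epsilon_{P_\gamma}$ for every $\gamma\in W_h$.}
\smallskip

\noindent In particular the $\rho_h$ are linearly independent.

\emph{Step 2: the defect of $Y_0$.} Lift $f$ to a symmetric form over the Witt vectors of $\K$, and lift $H$. This lifts $Y_0$ together with all the planes $\Lambda_h$. Each node lies on some $\Lambda_h$. Near it the lifted equation is $\sum u_iv_i$, where the $u_i$ define the lifted plane and $(u,v)$ are \'etale coordinates. So every node persists. The lifted nodes impose at least as many conditions as their reductions. Lemmas \ref{nodal} and \ref{dimca} now give $\dim D(Y_0)\le\Cat_k$. Hence the $\rho_h$ form a basis of the dual of $D(Y_0)$.

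\emph{Step 3: the defect of $Y$.} We claim that $\dim D(Y)=N(\cc)$. In case (a) this is Step 2. In case (b), consider the pencil $F+t(\cc\cdot\xx)^e=0$ in $H$, whose partial derivatives do not depend on $t$. At $t=1$ every node persists. At $t=0$ a node $P$ remains the only nearby critical point of the affine equation, and the critical value is $t(\cc\cdot P)^e$. So $P$ persists exactly when $\cc\cdot P=0$. Compare both fibers with the generic one by Lemma \ref{nodal}. It follows that $\dim D(Y)$ is the dimension of the space of functionals on $D(Y_0)$ that kill every $\epsilon_P$ with $\cc\cdot P\ne0$.

This space contains $\rho_h$ for every balanced $h$. Suppose it contained a nonzero combination of unbalanced $\rho_h$, and take $h$ maximal in that combination. By $(*)$, $\cc\cdot\xx$ would vanish on $W_h$, contrary to Lemma \ref{walks}(ii). This proves the claim.

For balanced $h$, the plane $\Lambda_h$ lies on $Y$, and the points $P_\gamma$ with $\gamma\in W_h$ are nodes of $Y$. So $(*)$ also holds on $Y$ for balanced paths, and restriction is an isomorphism
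\[D(Y)\longrightarrow\bigoplus_{h\ \rm balanced}H^{2r}(\Lambda_h).\]
Consequently, if $H$ is defined over $\F(q^j)$, the Frobenius of that field acts on $H^{2r}(Y)$ as $q^{jr}$.

\emph{Step 4: return to $X$.} Along $Y$, the pair $(X,Y)$ is \'etale locally $(Y\times\Aff^1,Y\times\{0\})$. This is clear at smooth points. At a node, take a local equation of $H$ as a parameter and use the normal form $\sum u_iv_i=t$ of \cite[XV, \S1.3]{sga}. Here $t=0$, because a singular curve of $X$ crosses $H$ transversally at the node.

By relative purity, the Gysin map $H^{2r}(Y)(-1)\to H^{2k}_Y(X)$ is therefore an isomorphism. The variety $X\setminus Y$ is affine of dimension $2k-2$, so Artin's vanishing theorem gives $H^{2k}_Y(X)\cong H^{2k}(X)$. Thus $\dim H^{2k}(X)=1+N(\cc)$. A general $H$ exists over $\F(q^j)$ for every large $j$. So the $j$-th power of Frobenius acts on $H^{2k}(X)$ as $q^{jk}$ for every large $j$. This proves (\ref{goal}).

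\emph{Step 5: the characters in case (a).} Let $\iota:U\to\PP^{2k-1}$ be the complement of $X$, and let $\mathcal L$ be the Kummer sheaf on $U$ with trace function $\chi(F)$, where $\chi\ne1$. The stalk of $R\iota_*\mathcal L$ at a point of $X$ is the cohomology of inertia acting on the nearby cycles of a local equation, twisted by $\chi$.

Outside a finite set, this equation is smooth or is \'etale locally $\sum u_iv_i$. Inertia then acts trivially on the cohomology of the nearby cycles \cite[XV, \S2.2]{sga}, so the stalk is zero. By Artin's theorem, the remaining stalks and the groups $H^j(U,\mathcal L)$ vanish in degrees above $2k-1$. Hence $H^j_c(U,\mathcal L)=0$ for $j>2k$. Also $H^*_c(U,\mathcal L)$ is a direct summand of the compactly supported cohomology of the affine hypersurface $F=1$. So the sum over $P$ in (\ref{count}) has modulus at most $C^lq^k$. This completes the proof of Theorem \ref{moment}. \quad$\square$

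\section{Theorem \ref{main}}\label{sec-main}

As in \cite{ba1,ba2,xwx}, we pass from moments to the Kolmogorov distance by Esseen's inequality \cite[Chapter V]{pet}. If $\nu$ has density at most $K$, it states that
\[\Delta(\mu,\nu)\ll\int_{-T}^T\left|\frac{\hat\mu(t)-\hat\nu(t)}{t}\right|{\rm d}t+\frac KT .\]
Suppose also that $\nu$ is supported in $[-4,4]$, and that the moments of $\mu$ and $\nu$ of order at most $2R$ differ by at most $\eta\le1$. Taylor's formula bounds $|\hat\mu(t)-\hat\nu(t)|$ by $\eta|t|\exp|t|+3(4t)^{2R}/(2R)!$. Taking $T=R/10$, we obtain
\begin{equation}\label{smooth}
\Delta(\mu,\nu)\ll K/R+\eta\exp(R).
\end{equation}

\subsection{Some lemmas}

\begin{lemma}\label{tree}
In characteristic $2$, the form $f=x^3y+xy^3$ is admissible and $g(f)=\infty$.
\end{lemma}

\noindent{\bf Proof.} Here $f=xy(x+y)^2$ and $\xi=y(x+y)^2$, so $f$ is admissible. Since $x\,\xi(x,y)=f(x,y)$ is symmetric, the product $xu$ has a constant value $\theta$ on the vertices $(x,u)$ of a component of $\Gamma_f$. Thus a vertex of the component is determined by $x$. Let $\kappa$ be the algebraic closure of $\K(\theta)$, and rescale $x$ by $\theta^{1/4}$. We are reduced to the graph on the transcendental elements of an algebraically closed extension of $\kappa$, with
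\[x\sim y\iff xy(x+y)^2=1\iff y^3+x^2y+1/x=0.\]
Up to isomorphism its components do not depend on the extension. We take the algebraic closure of $E_0=\kappa((1/T))$, with its absolute value. The $\kappa$-automorphisms of this field act on the graph. They are transitive on directed edges: the cubic is irreducible over $\kappa(x)$, since its roots have valuation $-1/3$ at $x=0$.

Put $\wp(z)=z^2+z$, and let $\omega\in\kappa$ satisfy $\wp(\omega)=1$. If $u\sim v$, the other two neighbors $w$ of $v$ are the solutions of
\begin{equation}\label{next}
\wp(w/u)=1+(v/u)^2 .
\end{equation}
The relation $uv(u+v)^2=1$ gives $v^4=v/u+\wp\big(u/(u+v)\big)$. So over any field containing $\kappa(u,v)$, adjoining $w$ is the same as adjoining a root of $\wp(z)=v$.

Call $x$ \emph{small} if $|x|<1$, and write $x\equiv y$ if $x-y$ is small. The small elements of a complete field $E$ lie in $\wp(E)$. If $|x|>1$, the Newton polygon shows that $x$ has one small neighbor, and two neighbors $y$ with $|y|=|x|$. These two satisfy $y\equiv x$, as $(x+y)^2=1/(xy)$. The small neighbor $s$ of $T$ lies in $E_0$. By (\ref{next}) and Hensel's lemma, $s$ has a neighbor $w\in E_0$ with $w\equiv\omega T$.

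Let $E=E_0(z)$, where $\wp(z)=T$. If $u\sim v$ are in $E$ and $v\equiv T$, then $v\in\wp(E)$, so all neighbors of $v$ are in $E$. Hence $E$ contains arbitrarily long non-backtracking walks
\[\dots,\ v_2,\ v_1,\ T,\ s,\ w\qquad(v_i\equiv T).\]
On the other hand, neither $\omega T$ nor $(\omega+1)T$ is in $\wp(E_0)$, since their poles have odd order. So $w\notin\wp(E)$, and the two continuations of such a walk are conjugate over $E$.

Thus for each $j\ge1$ some non-backtracking walk of length $j$ is fixed by an automorphism that exchanges its two continuations. By induction, the automorphisms are transitive on the non-backtracking walks of every length. If there were a cycle of length $j$, all such walks of length $j$ would be closed. This is impossible, because two of them differ only in their last vertex. \quad$\square$

Let $\tr$ be the normalized trace. For a diagonal matrix $D$ with entries $\sum_{c\in\F(n)}\lambda_c\psi(cx)$, put $\|D\|_A=\sum_c|\lambda_c|$. Embed the diagonal matrices, with the state $\tr$, in a tracial noncommutative probability space $(\mathcal A,\varphi)$ that contains a standard semicircular element $\sigma$ free from them.

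\begin{lemma}\label{free}
Let $\widehat\M=\M/\sqrt n$. There is an absolute constant $C$ such that, for all $l\ge1$ and all diagonal $D_0,\dots,D_{l-1}$,
\[\left|\tr\big(D_0\widehat\M\cdots D_{l-1}\widehat\M\big)-\varphi\big(D_0\sigma\cdots D_{l-1}\sigma\big)\right|\le\frac{C^l}{\sqrt n}\prod_i\|D_i\|_A .\]
\end{lemma}

\noindent{\bf Proof.} By multilinearity we may assume that $D_i$ has entries $\psi(c_ix)$. The first term is then $S_l(\cc)/n^{l/2+1}$. The second is the sum over Dyck paths of $\prod_B\tr\prod_{i\in B}D_i$, where $B$ runs over the blocks \cite[Lecture 14]{ns}. This sum is $N(\cc)$. So we need (\ref{est}) with $q=n$. Theorem \ref{moment} and Lemma \ref{tree} give it for $l\ne1,2,4$. For $l=1,2$ we have $F=0$, and it is immediate.

Let $l=4$. Put $y=x_0+x_2$, $z=x_1+x_3$, $u=c_0+c_2$ and $v=c_1+c_3$. Then
\[F=yz\,(x_0^2+yx_0+y^2+x_1^2+zx_1+z^2).\]
Summing over $x_0$ and $x_1$ gives
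\[S_4(\cc)=n^2\sum_{yz=(y^2z+u)^2=(yz^2+v)^2}\psi\big(yz(y+z)^2+c_2y+c_3z\big).\]
A solution with $yz\ne0$ is determined by $t=\sqrt{yz}$, and $t^6=(t+u)(t+v)$. So there are at most six of these. Solutions with $yz=0$ exist only if $u=v=0$. They then fill the two axes, and contribute $n{\bf1}_{c_2=0}+n{\bf1}_{c_3=0}-1$. Hence $|S_4(\cc)-N(\cc)n^3|\le7n^2$. \quad$\square$

\begin{lemma}\label{density}
If $\delta\le\alpha\le\beta$ and $\alpha+\beta\le1$, then $\nu_{\alpha,\beta}$ has a density bounded by $C(\delta)\,t^{-1/2}$.
\end{lemma}

\noindent{\bf Proof.} The measure is supported in $[0,16]$. Put $u(z)=\int z(z-t)^{-1}{\rm d}\nu_{\alpha,\beta}(t)$. The $S$-transform of $\pi_\alpha$ is $1/(\alpha+z)$, and $S$-transforms multiply under $\boxtimes$ \cite[Lecture 18]{ns}. This gives
\[\alpha^2u(u+r_1)(u+r_2)=z(u-1),\qquad r_1=\frac{1-\alpha}\alpha\ge1,\quad r_2=\frac{\beta-\alpha}\alpha\ge0.\]
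Letting $z\to0$ along the negative axis shows that there is no atom at $0$. For $|z|\le17$ the equation bounds $|u|$ in terms of $\delta$. Each of $|u|$, $|u+r_1|$, $|u+r_2|$ is at least $|{\rm Im}\,u|$, and one of the first two is at least $1/2$. So $|{\rm Im}\,u|\le C(\delta)|z|^{1/2}$. Since $u-1$ is the Cauchy transform of $t\,{\rm d}\nu_{\alpha,\beta}(t)$, Stieltjes inversion finishes the proof. \quad$\square$

\subsection{Proof of Theorem \ref{main}}

For (i), apply Lemma \ref{free} with every $D_i$ equal to the identity. Then use (\ref{smooth}) with $\eta=C^{2R}n^{-1/2}$, where $R$ is a small multiple of $\log n$.

For (ii) and (iii), let $P_a,P_b$ be the diagonal projections onto the rows of $\A,\B$. An interval of integers in $[0,2^m)$ is a disjoint union of at most $2m$ dyadic intervals. Each of these is a coset of an additive subgroup of $\F(n)$, and the projection onto a coset has $\|\cdot\|_A=1$. Hence $\|P_a\|_A,\|P_b\|_A\le2m$.

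The $j$-th moments of $\A\A^*/n$ and of $\A\B^*\B\A^*/n^2$ are
\[\alpha^{-1}\tr\big((P_a\widehat\M^2)^j\big)\qquad\mbox{and}\qquad\alpha^{-1}\tr\big((P_a\widehat\M^2P_b\widehat\M^2)^j\big).\]
The elements $\sigma P_a\sigma$ and $\sigma P_b\sigma$ have laws $\pi_\alpha$ and $\pi_\beta$, and they are free because $P_aP_b=0$ \cite[Lecture 12]{ns}. By Lemma \ref{free}, the two moments therefore differ from those of $\nu_\alpha$ and $\nu_{\alpha,\beta}$ by at most $\delta^{-1}(Cm)^{4j}n^{-1/2}$.

Now replace each measure by the law of $\pm\sqrt t$, with a fair sign. The limit measures are then supported in $[-4,4]$. Their densities are bounded in terms of $\delta$, by the formula for $\nu_\alpha$ and by Lemma \ref{density}. Apply (\ref{smooth}) with $\eta=\delta^{-1}(Cm)^{4R}n^{-1/2}$, where $R$ is a small multiple of $\log n/\log\log n$. Undoing the change of variable at most doubles the Kolmogorov distance. Bounded $n$ are covered by enlarging the constant. This completes the proof of Theorem \ref{main}. \quad$\square$

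\subsection{Other fields}

Theorem \ref{moment} also gives a criterion in any characteristic.

\begin{cor}
Let $f_q$ be admissible forms of a fixed degree over fields $\F(q)$, with $q\to\infty$ and $g(f_q)\to\infty$. Put $\M_q=(\psi(f_q(x,y)))_{x,y\in\F(q)}$. Then the spectral measure of $\M_q\M_q^*/q$ converges weakly to $\nu_1$. In particular this holds for the matrices $\big(\exp(2\pi\sqrt{-1}\,(x^3y+xy^3)/p)\big)_{x,y \bmod p}$ as the prime $p$ tends to infinity.
\end{cor}

\noindent{\bf Proof.} By Theorem \ref{moment}(a), the $k$-th moment tends to $\Cat_k$ for every $k\ge3$. So the spectral measures, multiplied by $t^3$, converge weakly to $t^3\,{\rm d}\nu_1(t)$. As $\nu_1$ has full mass on $(0,\infty)$, the first claim follows.

Now let $f=x^3y+xy^3$, which is admissible for $p\ne3$. Non-backtracking walks of length $j$ are defined by
\[x_{i+1}^2+x_{i+1}x_{i-1}+x_{i-1}^2+3x_i^2=0,\qquad1\le i<j.\]
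These equations define a finite free algebra over $\mathbb Z[x_0,x_1]$. The norm of $x_j-x_0$ is nonzero modulo $2$, by Lemma \ref{tree} and the fact that there $x$ determines a vertex within its component. So this norm is nonzero modulo every large prime $p$, and $\Gamma_f$ then has no cycle of length $j$. \quad$\square$

\end{document}
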